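# CONVERGENCE CONDITIONS FOR CO-STATE ADAPTIVE CRITICS ON LOCALLY ANALYTIC NONLINEAR PLANTS

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive critic design alternately trains a critic, which outputs the co-state, and an action network, which is adjusted by gradient steps. Liu and Balakrishnan showed that this yields the optimal control when the plant and the initial control are linear and both inner iterations are run to their limits. We treat nonlinear plants, nonlinear networks and finite inner iterations. The utility is positive definite and coercive, the data are smooth and are analytic near a stabilizable equilibrium, and the updates have no approximation error.

For learning rates below an explicit bound, the control and the co-state converge geometrically near the equilibrium, with all their derivatives, if and only if their linear parts converge to the optimal ones. This fails for networks that are only smooth. We also prove convergence on arbitrary compact sets when the Bellman minimizations are smooth and have one nondegenerate stationary point. It holds from a stabilizing control under an upper curvature bound, from a near-optimal control with a small learning rate, and from an arbitrary control with a small learning rate and a finite warm-up from the zero critic.

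## 1 Introduction

In dual heuristic programming [2], a critic network learns the co-state and an action network learns the control. Liu and Balakrishnan [1] analyzed this procedure for the linear quadratic regulator. They reduced it to Hewer's iteration [3] by assuming a stabilizing linear initial control, a contraction condition on the action update, and inner iterations that are run to convergence. Na and Lee [4] recently proved geometric convergence with one step of each kind per cycle, again for linear plants and linear controls. They note that convergence for general function updates was left open in [5].

For nonlinear plants, value iteration, policy iteration and optimistic policy iteration are known to converge when the minimization over the control is exact [6][7][8]. Exact minimization is also assumed in the co-state scheme of [9], and in the value-gradient iteration of [10], which concerns continuous time with a large discount rate. Heydari [11] gave conditions under which an inner iteration, run to its limit, finds the minimizer. With restricted function approximators the method can diverge [12].

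Stopping the action iteration early creates a difficulty that these works do not meet. The critic target then contains the derivative of the action network multiplied by a nonzero residual, so each cycle consumes one derivative. In this study we overcome this loss for the update equations of [1], with a constant learning rate and data that are analytic near the origin.

- **Theorem 1** gives a necessary and sufficient condition for convergence near the origin, for any cycle lengths. Claim 5 shows that analyticity cannot be replaced by smoothness.
- **Theorem 2** extends the main result of [1] to nonlinear plants and networks, on the whole state space and with truncated cycles. As in [1], a contraction condition is imposed on the critics that occur during training. Half of that condition suffices if the optimal cost is regular in the sense of Section 2.2.
- **Theorems 3 and 4** concern regular problems and small learning rates, and assume nothing about the iterates. The first uses one action step per cycle and a near-optimal initial control. The second allows any initial action network, stabilizing or not, after a finite warm-up.

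To our knowledge, convergence of this procedure to the exact nonlinear optimum with finite inner iterations has not been proved before. Like [4], and unlike [1], we require a positive definite state weight.

## 2 Background

### 2.1 The Nonlinear Regulator Problem

The problem is to minimize

$$\sum_{t=0}^\infty U(x_t,u_t)\quad\text{subject to}\quad x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^p,\ u_t\in\mathbb R^m. \tag{1}$$

The following assumptions hold throughout.

**(A1)** $f$ and $U$ are $C^\infty$, and real analytic near the origin. Also $f(0,0)=0$, and the pair $A=f_x(0,0)$, $B=f_u(0,0)$ is stabilizable.

**(A2)** $U$ vanishes at the origin, is positive elsewhere, and tends to infinity with $|(x,u)|$. Its Hessian $W$ at the origin is positive definite.

Let $P\succ0$ and $K^*$ be the Riccati solution and optimal gain for $(A,B,W)$. It is standard that $P$ is the only positive semidefinite solution, and that the Riccati recursion started at zero converges to it. We choose linear coordinates in which the control weight $R=W_{uu}$ and $P$ are identity matrices. With $L=A+BK^*$ and $H=I+B^TPB$, we then have $\|L\|<1$ and $HK^*=-(W_{ux}+B^TPA)$.

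### 2.2 Dynamic Programming and Regularity

For a function $V$ and a feedback $u(\cdot)$, put

$$Q_V(x,u)=U(x,u)+V(f(x,u)),\qquad (T_uV)(x)=Q_V(x,u(x)). \tag{2}$$

The cost of the feedback $u$ is denoted by $V_u$. The optimal cost satisfies $J^*(x)=\inf_uQ^*(x,u)$, where $Q^*=Q_{J^*}$. The finite-horizon costs are $J_0=0$ and $J_{n+1}(x)=\inf_uQ_{J_n}(x,u)$.

We call $V\ge0$ **regular** if it is $C^\infty$ and, for each $x$, the function $Q_V(x,\cdot)$ has exactly one stationary point, with a positive definite Hessian there. This point is the minimizer, and it is smooth in $x$ by the implicit function theorem. Convexity is not required. Examples are given in Section 3.4.

We write $u^*$ for the optimal feedback and $g^*=\nabla J^*$ for the optimal co-state.

### 2.3 The Training Procedure

A **network** is a $C^\infty$ map that vanishes at the origin and is real analytic near it. A critic network need not be a gradient field. For a critic $g$, define

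$$e(x,u;g)=U_u+f_u^Tg(f(x,u)),\qquad h(x,u;g)=U_x+f_x^Tg(f(x,u)). \tag{3}$$

The **critic step** and the **action step** are

$$g^+(x)=\mathcal C(u,g)(x):=h(x,u(x);g)+u'(x)^Te(x,u(x);g), \tag{4}$$

$$u^+(x)=u(x)-\alpha\,e(x,u(x);g),\qquad\alpha>0. \tag{5}$$

For a linear quadratic problem these are Eqs. (10) and (30) of [1]. As there, the networks are assumed to reproduce their targets exactly. If $g=\nabla V$, then $e=\nabla_uQ_V$ and $\mathcal C(u,g)=\nabla T_uV$.

Cycle $n$ starts from $(u_n,g_n)$. It makes $a_n\ge1$ action steps to obtain $u_{n+1}$, and then $c_n\ge1$ critic steps to obtain $g_{n+1}$. The value $\infty$ means that the inner iteration is **complete**, that is, replaced by its limit. The case studied in [1] is $a_n=c_n=\infty$.

The Jacobians $K=u'(0)$ and $G=g'(0)$ obey closed equations. With $L_K=A+BK$ and $W_K=[I\ \ K^T]\,W\,[I\ \ K^T]^T$, they are

$$G^+=T_K(G):=W_K+L_K^TGL_K,\qquad K^+=K-\alpha\mathcal E,\quad \mathcal E=K+W_{ux}+B^TGL_K. \tag{6}$$

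Let $\|\cdot\|_{k,X}$ be the supremum over $X$ of all derivatives of order at most $k$. We say that **the training converges on $X$** if, for every $k$, there are $C$ and $\gamma<1$ such that all pairs occurring in cycle $n$ satisfy

$$\|u-u^*\|_{k,X}+\|g-g^*\|_{k,X}\le C\gamma^n.$$

Below, $C$ and $\nu$ are positive constants that may change from line to line.

## 3 Analysis of the Convergence Conditions

We first examine the two inner iterations separately. We then combine them near the origin, and finally carry the convergence outward.

### 3.1 Convergence of the Critic Steps

**Claim 1:** Let $u,g$ be networks with $A+Bu'(0)$ Schur stable. Repeated critic steps converge to $\nabla V_u$. The convergence is uniform on a complex neighborhood of the origin, and holds with all derivatives on compact subsets of the domain of attraction.

**Proof:** Put $F(x)=f(x,u(x))$ and $\ell(x)=U(x,u(x))$. After $j$ steps the critic is

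$$g^{(j)}=\nabla\sum_{t<j}\ell\circ F^t+\big((F^j)'\big)^T\,g\circ F^j. \tag{7}$$

In a suitable norm, $\|F'\|\le\theta<1$ on a small complex ball. There the series converges uniformly and the last term tends to zero. Cauchy's estimates give convergence of all derivatives on a smaller ball.

A compact subset of the domain of attraction is mapped into this smaller ball by some $F^s$. Applying (7) with $s$ steps to $g^{(j)}$ gives the convergence of $g^{(s+j)}$ on that subset. ∎

### 3.2 Convergence of the Action Steps

Suppose that $I-\alpha(I+B^Tg'(0)B)$ is Schur stable. In a suitable norm, $u\mapsto u-\alpha e(z,u;g)$ then contracts a small complex ball into itself for all small $z$. Repeated action steps therefore converge uniformly near the origin to an analytic map. We use complete inner iterations only under this condition or that of Claim 1.

The next estimate allows the critic to change between action steps.

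**Claim 2:** Let $\bar g$ be a smooth gradient field and $\bar u$ a smooth map with $e(x,\bar u(x);\bar g)\equiv0$. Let $D,D'$ be compact sets such that

$$f(x,\bar u(x))\in\operatorname{int}D',\qquad 0\prec\bar\alpha\,e_u(x,\bar u(x);\bar g)\prec2I\qquad(x\in D).$$

There are $\eta,\eta',\mu>0$, valid also for compact subsets of $D$, with the following property.

Let $k\ge1$ and $\alpha\le\bar\alpha$. Consider action steps that start with $\|u-\bar u\|_{0,D}\le\eta$ and $\|u-\bar u\|_{k,D}\le\Sigma$. Suppose that their critics satisfy $\|g-\bar g\|_{1,D'}\le\eta'$ and $\|g-\bar g\|_{k,D'}\le\Sigma$. Then $\|u-\bar u\|_{0,D}\le\eta$ persists, and each step satisfies

$$\mathcal N(u^+-\bar u)\le(1-\mu\alpha/2)\,\mathcal N(u-\bar u)+C\alpha\|g-\bar g\|_{k,D'} \tag{8}$$

in a norm $\mathcal N$ equivalent to $\|\cdot\|_{k,D}$. For each of these iterates $u$ and any smooth $\tilde g$,

$$\|\mathcal C(u,\tilde g)-\mathcal C(\bar u,\bar g)\|_{k-1,D}\le C\big(\|u-\bar u\|_{k,D}+\|\tilde g-\bar g\|_{k-1,D'}\big). \tag{9}$$

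Here $\mathcal N$ and $C$ depend on $k$ and $\Sigma$, but not on $\alpha$ or on the number of steps.

**Proof:** With $v=u-\bar u$, a step reads $v^+=v-\alpha\Phi(x,v)-\alpha\Psi(x,v)$. Here $\Phi=e(x,\bar u+v;\bar g)$, and $\Psi=f_u^T(g-\bar g)\circ f$ is evaluated at $(x,\bar u+v)$. Note that $\Phi(x,0)\equiv0$.

Choose $\eta,\mu$ so that, for $x\in D$ and $|v|\le\eta$,

$$f(x,\bar u+v)\in D',\qquad\|I-\bar\alpha\Phi_v\|\le1-2\mu\bar\alpha.$$

By convexity of the norm, $\|I-\alpha\Phi_v\|\le1-2\mu\alpha$ for all $\alpha\le\bar\alpha$. Choose $\eta'$ so that $\|\Psi_v\|\le\mu$ and $|\Psi|\le\mu\eta$. Then $|v|\le\eta$ persists.

Let $s_j$ be the supremum on $D$ of the derivatives of $v$ of order $j$. Put $S_j=s_0+\dots+s_j$, $S_{-1}=0$ and $\beta=\|g-\bar g\|_{k,D'}$. For $1\le j\le k$, the chain rule gives $\partial^jv^+=(I-\alpha\Phi_v-\alpha\Psi_v)\partial^jv$ plus $\alpha$ times lower terms.

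Each lower term is a derivative of $\Phi$ or $\Psi$, multiplied by at most $j$ derivatives of $v$ of orders between $1$ and $j-1$. The derivatives of $\Psi$ are $O(\beta)$. The only $\Phi$-term without such a factor is $\partial_x^j\Phi(x,v)=O(s_0)$. Using the mean value theorem for $j=0$, we obtain

$$s_j^+\le(1-\mu\alpha)s_j+C\alpha(1+S_{j-1})^j(S_{j-1}+\beta),\qquad0\le j\le k. \tag{10}$$

By induction on $j$, all $s_j$ stay bounded, uniformly in $\alpha$. The factor $(1+S_{j-1})^j$ can therefore be absorbed into $C$. Now $\mathcal N=\sum_j\epsilon^js_j$ satisfies (8) for small $\epsilon>0$.

Finally, $\mathcal C(u,\tilde g)=\mathcal C(u,\bar g)+F'^T(\tilde g-\bar g)\circ F$, and $\mathcal C(u,\bar g)(x)$ is a smooth function of $(x,u(x),u'(x))$. Since $\|u\|_{k,D}$ is bounded, (9) follows. ∎

By (8), any positive number of action steps with one critic reduces the error to at most $(1-\mu\alpha/2)\mathcal N+2C\beta/\mu$. Thus, under the hypotheses of Claim 2 with $(\bar u,\bar g)=(u^*,g^*)$, *convergence of the training on $D'$ implies its convergence on $D$*.

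### 3.3 The Successive Iteration Near the Origin

Estimate (9) loses a derivative, so it cannot be iterated indefinitely on one set. Near the origin we recover the loss by measuring the critic on a smaller complex ball than the action network. This is possible because the critic is evaluated only at the next state, which is closer to the origin.

For holomorphic maps on $\mathbb B_r=\{z\in\mathbb C^p:|z|<r\}$ that are real at real points, put $\|v\|_r=\sup|v(z)|/|z|$. Fix $\|L\|<\theta<\rho<1$, and fix $\bar\alpha$ with $\bar\alpha H\prec2I$.

**Claim 3:**

(a) Near the origin, $J^*$ is analytic and there is an analytic optimal feedback $u^*$. The Jacobians of $u^*$ and $g^*$ at the origin are $K^*$ and $P$.

(b) There are $M,\delta,\mu,r_0>0$ with the following property. Let $r\le r_0$, $\alpha\le\bar\alpha$ and

$$E_r:=\max\{\|u-u^*\|_r,\ M\|g-g^*\|_{\rho r}\}\le\delta.$$

Then no step increases $E_r$, and complete inner iterations converge in these norms. A cycle with $a$ action steps multiplies $E_r$ by at most $\max\{\theta,(1+e^{-\mu\alpha a})/2\}$.

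**Proof:** Choose $\mu$ with $\|I-\alpha H\|\le1-\mu\alpha$ for $\alpha\le\bar\alpha$. Choose $M\ge1$ with $\|B\|/M\le\min\{\mu/4,\theta/2\}$. For two pairs that differ by $(v,w)$, use the distance $d=\max\{\|v\|_r,M\|w\|_{\rho r}\}$. Let $\mathcal D$ be the closed ball of radius $\epsilon$ about $(K^*z,Pz)$, where $\epsilon$ is small and $r\le\epsilon$.

For a pair in $\mathcal D$, the map $F(z)=f(z,u(z))$ satisfies $|F(z)|\le\theta|z|$. Hence $\|w\circ F\|_r\le\theta\|w\|_{\rho r}$. Cauchy's estimates give

$$g'=P+O(\epsilon)\ \text{ on }\mathbb B_{\theta r},\qquad u'=K^*+O(\epsilon)\ \text{ on }\mathbb B_{\rho r}.$$

Therefore $e_u=H+O(\epsilon)$ and $h_u=-K^{*T}H+O(\epsilon)$ throughout the convex set $\mathcal D$. For two pairs in $\mathcal D$, the differences of $e$ and $h$ thus satisfy, in the norm $\|\cdot\|_r$,

$$\Delta e=Hv+B^Tw\circ F+O(\epsilon d),\qquad \Delta h+K^{*T}\Delta e=L^Tw\circ F+O(\epsilon d). \tag{11}$$

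The constants are independent of $\epsilon$ and $r$.

(a) By (11), the auxiliary map $(u,g)\mapsto(u-H^{-1}e,\ h+K^{*T}e)$ has Lipschitz constant at most $\theta$ on $\mathcal D$ when $\epsilon$ is small. By the Riccati equation, it moves the center by $O(r)$. For small $r$ it therefore has a unique fixed point $(u^*,g^*)$, at distance $O(r)$ from the center. The fixed points for different $r$ agree by uniqueness, so their Jacobians are $K^*$ and $P$.

At the fixed point $e=0$ and $h=g^*$, so both (4) and (5) leave it unchanged. Claim 1 gives $g^*=\nabla V$ with $V=V_{u^*}$. Near the origin, $Q_V(x,\cdot)$ has Hessian close to $H$ and is stationary at $u^*(x)$. Hence $V(x)\le Q_V(x,u)$ for all small $(x,u)$.

By (A2), a state-control sequence that starts from a small $x$ and costs at most $V(x)$ stays small and tends to zero. Summing the last inequality along it shows that it costs at least $V(x)$. Thus $V=J^*$ near the origin.

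(b) Take $\delta=\epsilon/2$, and take $r_0$ so small that the fixed point is within $\epsilon/2$ of the center. By (11), an action step applied to two pairs gives

$$\|v^+\|_r\le(1-\mu\alpha)\|v\|_r+\mu\alpha d/2. \tag{12}$$

Suppose that the pairs have the same action network, or that the second pair is $(u^*,g^*)$, for which $e=0$. A critic step then gives $w^+=\Delta h+u'^T\Delta e$, so

$$M\|w^+\|_{\rho r}\le\theta^2d+O(M\epsilon d)\le\theta d. \tag{13}$$

Comparison with $(u^*,g^*)$ shows that $E_r$ does not increase. After $a$ action steps, $\|v\|_r$ is at most $\frac12(1+(1-\mu\alpha)^a)$ times the initial $E_r$. After the critic steps, $M\|w\|_{\rho r}$ is at most $\theta$ times the initial $E_r$. Applying (12) and (13) to consecutive iterates shows that each inner iteration is a contraction. ∎

The following fact about the matrix iteration (6) is essentially known: see [3] for complete iterations and [4] for single steps. We give the usual monotonicity argument for arbitrary cycle lengths.

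**Claim 4:** Let $L_{K_0}$ be Schur stable, $G_0=T_{K_0}(G_0)$, and $\alpha(I+B^TG_0B)\prec2I$. For any cycle lengths, every gain is stabilizing, $G_n$ decreases to $P$, and $K_n\to K^*$.

**Proof:** The matrix $G_0$ is symmetric positive definite. For symmetric $G$, an action step gives

$$T_{K^+}(G)=T_K(G)-\alpha\mathcal E^T\big(2I-\alpha(I+B^TGB)\big)\mathcal E.$$

Since $T_K$ is monotone, both steps preserve the relations

$$G\succeq0,\qquad T_K(G)\preceq G\preceq G_0. \tag{14}$$

These imply that $L_K$ and $I-\alpha(I+B^TGB)$ are Schur stable, so complete iterations are allowed. They also define a compact set of pairs, because $W_K\preceq G_0$.

Let $\mathcal E_n$ be the residual at $(K_n,G_n)$, and put $\sigma=2-\alpha\|I+B^TG_0B\|>0$. Then

$$G_n-G_{n+1}\succeq\big(G_n-T_{K_n}(G_n)\big)+\sigma\alpha\,\mathcal E_n^T\mathcal E_n. \tag{15}$$

Both terms on the right are positive semidefinite, and so tend to zero. At any limit point $\mathcal E=0$ and $G=T_K(G)\succeq0$. This is the Riccati equation, so the limit point is $(K^*,P)$. ∎

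**Theorem 1:** Let $\alpha H\prec2I$. For any initial networks and any cycle lengths, the training converges on a neighborhood of the origin if and only if $(K_n,G_n)\to(K^*,P)$. In particular, it does so whenever the initial Jacobians and $\alpha$ satisfy the hypotheses of Claim 4.

**Proof:** Necessity is immediate. For sufficiency, use Claim 3 with $\bar\alpha=\alpha$, and choose $n$ with $\max\{\|K_n-K^*\|,M\|G_n-P\|\}<\delta$. Only finitely many cycles have occurred, so $u_n$ and $g_n$ are analytic near the origin. Hence $E_r\le\delta$ for some $r>0$.

From then on $E_r$ decays geometrically, and Cauchy's estimates give the same for all derivatives on $\mathbb B_{\rho r/2}$. In the setting of Claim 4, the condition $\alpha H\prec2I$ follows from $P\preceq G_0$. ∎

### 3.4 Discussion of the Hypotheses

Theorem 1 places no bound on the nonlinear parts of the initial networks. Their analyticity, however, cannot be relaxed to smoothness, even for a linear plant.

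Let $f=x/2+u$, $U=(x^2+u^2)/2$, $g_0(x)=4x/3$ and $a_n=c_n=1$. Let $\mathcal S$ be the Fréchet space of $C^\infty$ functions supported in $[-1,1]$ that vanish to infinite order at $0$. For $u_0\in\mathcal S$ and $\alpha<6/7$, the Jacobians converge by Claim 4.

**Claim 5:** Let $\alpha\in(0,6/7)$ be transcendental. For all $u_0$ in a dense $G_\delta$ subset of $\mathcal S$, the sequence $g_n$ is unbounded on every neighborhood of the origin.

**Proof:** Put $F_n=x/2+u_n$ and $d_{n+1}=u_{n+1}+g_n\circ F_{n+1}$. The iteration is

$$u_{n+1}=(1-\alpha)u_n-\alpha\,g_n\circ F_n,\qquad g_{n+1}=x+\tfrac12\,g_n\circ F_{n+1}+u_{n+1}'d_{n+1}.$$

The slopes $F_n'(0)$ and $d_n'(0)$ are polynomials in $\alpha$ with rational coefficients. At $\alpha=0$ they equal $1/2$ and $2/3$. They are therefore nonzero for our $\alpha$.

Say that an expression has order less than $n$ if it is built from $x$, constants and $u_0,\dots,u_0^{(n-1)}$ by sums, products and compositions. Its value at a point depends only on these derivatives at finitely many evaluation points. We show that, for $n\ge1$,

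$$g_n=b_n\cdot\big(u_0^{(n)}\circ y_n\big)+q_n, \tag{16}$$

where $b_n,y_n,q_n$, and also $u_n$, have order less than $n$. For $n=1$ this holds with $y_1=x$ and $b_1=(1-7\alpha/3)d_1$. Substituting (16) into the iteration gives the next case, with

$$y_{n+1}=y_n\circ F_n,\qquad b_{n+1}=-\alpha\,d_{n+1}\,y_{n+1}'\,(b_n\circ F_n).$$

It follows that, for each $n$, both $b_n(x)$ and $y_n(x)$ are nonzero for small $x\ne0$.

The set $\mathcal S_j=\{u_0:|g_n(x)|\le j\text{ for all }n\text{ and }|x|\le1/j\}$ is closed. Suppose that it has an interior point $u_0$. Then, for some $n$, it contains $u_0+\phi$ for all $\phi\in\mathcal S$ that are small in $C^{n-1}$.

Choose $0<x<1/j$ with $b_n(x)\ne0$ and $0<|y|<1$, where $y=y_n(x)$. Let $\chi$ be a bump function equal to $1$ near $0$, and put

$$\phi(s)=\epsilon^{-1/2}(s-y)^n\chi\big((s-y)/\epsilon\big).$$

Its $C^{n-1}$ norm is $O(\epsilon^{1/2})$. For small $\epsilon$ it belongs to $\mathcal S$, and its derivatives of order less than $n$ vanish at all the evaluation points. By (16), adding $\phi$ changes $g_n(x)$ by $n!\,b_n(x)\epsilon^{-1/2}$. This is a contradiction as $\epsilon\to0$. Each $\mathcal S_j$ is thus nowhere dense, and Baire's theorem applies. ∎

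Away from the origin we need regularity, because step (5) cannot distinguish the minimizer from another stationary point.

**Claim 6:**

(a) If $J^*$ is finite and each $Q^*(x,\cdot)$ is strongly convex, then $J^*$ is regular.

(b) $J^*$ and all $J_n$ are regular if $f$ is linear and $U$ is strongly convex.

(c) The same holds if $U$ is quadratic and $f=Ax+Bu+\phi(y)$, where $y=(x,u)$ and $\epsilon=\sup_y(\|\phi'(y)\|+|y|\,\|\phi''(y)\|)$ is sufficiently small.

**Proof:** (a) Each $Q^*(x,\cdot)$ has a unique minimizer $u^*(x)$. The trajectories of this feedback have finite cost, so they enter the neighborhood of Claim 3(a).

Suppose that $J^*$ is smooth near $f(x,u^*(x))$. The implicit function theorem gives a smooth family of stationary points for states near $x$, and these are the minimizers by convexity. Hence $J^*$ is smooth near $x$. Backward induction along each trajectory proves (a).

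(b) Partial minimization preserves convexity, so $J^*$ and all $J_n$ are convex. The $J_n$ are regular by induction and the implicit function theorem. Stabilizability makes $J^*$ finite, and (a) applies.

(c) Suppose that $J_n$ is smooth and $0\preceq\nabla^2J_n\preceq2P$. Then $|\nabla J_n(f(y))|\le C|y|$. With $\Gamma=[A\ \ B]$, we obtain

$$\nabla^2Q_{J_n}=W+\Gamma^T(\nabla^2J_n\circ f)\Gamma+O(\epsilon).$$

This lies between $W/2$ and $2(W+\Gamma^TP\Gamma)$. Thus $J_n$ is regular and $J_{n+1}$ is smooth. Taking Schur complements gives $0\preceq\nabla^2J_{n+1}\preceq2P$.

Value iteration from zero converges to $J^*$ when the utility is nonnegative and the sublevel sets of each $Q_{J_n}(x,\cdot)$ are compact [8]. So $J^*$ is finite, $Q^*$ is strongly convex, and (a) applies. ∎

Regularity is unchanged by diffeomorphisms of the state and by state-dependent diffeomorphisms of the control. It therefore also holds for the generally nonconvex problems that such transformations reduce to (b) or (c). The training does not need to know the transformation.

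### 3.5 Convergence of the Successive Iteration on Arbitrary Compact Sets

We speak of an **evaluated start** if $u_0$ is a network, $L_{K_0}$ is Schur stable, all trajectories under $u_0$ tend to zero, and $g_0=\nabla V_0$ with $V_0=V_{u_0}$. By Claim 1, a complete critic iteration produces this $g_0$ from any critic network. This is the initialization used in [1].

**Theorem 2:** Take an evaluated start. Suppose that for each $x$ there is $\sigma(x)>0$ with

$$\alpha\,e_u(x,u;g_n)\preceq(2-\sigma(x))I\qquad\text{for all }u\text{ and }n. \tag{17}$$

Suppose also that one of the following holds:

(i) $J^*$ is regular and all $a_n$ are finite;

(ii) $\alpha\,e_u(x,u;g_n)\succeq\sigma(x)I$ for all $x$, $u$ and $n$.

Then $J^*$ is regular and the training converges on every compact set. The cycle lengths are otherwise arbitrary.

Together, (17) and (ii) say that $\|I-\alpha e_u\|\le1-\sigma(x)$, which is the nonlinear form of condition (33) of [1]. For a linear quadratic problem and linear $u_0$, Claim 4 shows that this need only be checked at $n=0$. The result of [1] for positive definite weights is therefore a special case.

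**Proof:** *Step 1: monotonicity.* Every critic is a gradient $\nabla V$ with $V(0)=0$. Write $g_n=\nabla V_n$ and $Q_n=Q_{V_n}$. By (17) and Taylor's formula, for every $u$,

$$Q_n(x,u-\alpha e)\le Q_n(x,u)-\tfrac12\alpha\sigma(x)|e|^2,\qquad e=e(x,u;g_n). \tag{18}$$

The operator $T_u$ is monotone and $T_uJ^*\ge J^*$. Hence both steps preserve

$$J^*\le T_uV\le V\le V_0. \tag{19}$$

These inequalities also survive complete inner iterations. Indeed, (17) at the origin gives the hypotheses of Claim 4, and (19) forces all closed-loop trajectories to zero, so Claim 1 applies on all of $\mathbb R^p$. Under (ii), repeated action steps converge to the minimizer of $Q_n(x,\cdot)$. This minimizer is a network by the implicit function theorem, and Claim 2 with $\bar g=g_n$ gives local convergence of all derivatives.

With $e_n=e(x,u_n(x);g_n)$, we now have

$$V_{n+1}(x)+\tfrac12\alpha\sigma(x)|e_n|^2\le Q_n(x,u_n(x))\le V_n(x).$$

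So $V_n$ decreases to a limit $V_\infty$, and $e_n\to0$. The sequence $u_n(x)$ is bounded by (A2).

Since $0\le Q_n\le Q_0$, inequality (18) also bounds $\nabla_uQ_n(x,\cdot)$ on bounded sets, uniformly in $n$. Therefore every limit point $\hat u$ of $u_n(x)$ satisfies

$$V_\infty(x)=U(x,\hat u)+V_\infty(f(x,\hat u)). \tag{20}$$

*Step 2: regularity under (ii).* Convexity gives $Q_n(x,u)\ge Q_n(x,u_n(x))+e_n^T(u-u_n(x))$. In the limit, $V_\infty(x)\le Q_{V_\infty}(x,u)$ for all $u$. Sum this along any trajectory of finite cost. Such a trajectory tends to zero and $V_\infty\le V_0$, so we get $V_\infty\le J^*$. By (19), $V_\infty=J^*$. Each $Q^*(x,\cdot)$ is thus a limit of uniformly strongly convex functions, and Claim 6(a) applies.

*Step 3: propagation.* Call $x$ good if the training converges on a closed ball about $x$, and bad otherwise. By Theorem 1, all points near the origin are good. If bad points exist, then

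$$d=\inf\{U(x,u):x\text{ bad},\ u\in\mathbb R^m\}>0.$$

Choose a bad $x$ at which $V_\infty$ exceeds its infimum over the bad points by less than $d$. Let $\hat u$ be a limit point of $u_n(x)$. By (20), the point $y=f(x,\hat u)$ is good.

Since $g_n\to g^*$ near $y$ and $e_n\to0$, we have $e(x,\hat u;g^*)=0$. Regularity gives $\hat u=u^*(x)$. Together with the limit of (17), it also gives $0\prec\alpha e_u(x,\hat u;g^*)\prec2I$.

Apply Claim 2 to $(u^*,g^*)$, with small balls $D'$ about $y$ and $D$ about $x$. Choose $n$ so that $|u_n(x)-u^*(x)|<\eta$ and all critics from cycle $n$ on satisfy $\|g-g^*\|_{1,D'}\le\eta'$. Shrink $D$ until $\|u_n-u^*\|_{0,D}\le\eta$. The training then converges on $D$, contrary to the choice of $x$.

Every point is therefore good, and a compact set is covered by finitely many of the balls. ∎

Condition (17) refers to the critics produced during training. The last two theorems have no such hypothesis, and they share the following construction.

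Let $J^*$ be regular and $X$ compact. Choose $\omega>0$ so that the compact set $\Omega=\{J^*\le\omega\}$ contains $X$. Fix $\bar\alpha$ with $\bar\alpha e_u(x,u^*(x);g^*)\prec2I$ on $\Omega$. By (A2), $\min_uU(x,u)\ge\nu J^*(x)$ on $\Omega$. Hence for each $\kappa\in[0,1)$ there is $\vartheta\in(0,1)$ such that, for $x\in\Omega$,

$$Q^*(x,u)\le J^*(x)+\kappa U(x,u)\quad\Longrightarrow\quad J^*(f(x,u))\le\vartheta J^*(x). \tag{21}$$

Once a radius $r$ has been chosen, define the layers

$$\Omega_j=\{J^*\le\vartheta^{(l-j)/2}\omega\},\qquad0\le j\le l,$$

with $l$ so large that $\Omega_0\subset\mathbb B_{\rho r/2}$. Controls satisfying (21) move $\Omega_j$ into the interior of $\Omega_{j-1}$.

**Theorem 3:** Let $J^*$ be regular. Take an evaluated start such that, for some $\kappa\in[0,1)$,

$$V_0(x)-J^*(x)\le\kappa\min_uU(x,u)\qquad\text{for all }x. \tag{22}$$

For every compact $X$ there is $\alpha_0>0$ such that the training converges on $X$ whenever $\alpha\le\alpha_0$, $a_n=1$ and all $c_n$ are finite.

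**Proof:** All constants are independent of $\alpha$ and of the $c_n$. Let $\alpha\le\bar\alpha$ and $\alpha\|I+B^TG_0B\|\le1$. We prove by induction on $j$ that, for $\alpha$ below a threshold depending on $j$, all pairs of cycle $n$ satisfy

$$\|u-u^*\|_{k,\Omega_j}+\|g-g^*\|_{k,\Omega_j}\le C_ke^{-\nu_k\alpha n}\qquad\text{for every }k. \tag{23}$$

*Step 1: the origin.* Claim 4 and the quadratic part of (22) give

$$T_K(P)\preceq T_K(G)\preceq G_0\preceq P+\kappa W_K.$$

Thus $L_K^TPL_K\preceq P-(1-\kappa)W_K$. Since $P=I$, all the norms $\|L_K\|$ have a common bound less than $1$. Take $\theta$ in Claim 3 larger than this bound.

Summing the traces in (15) shows that, for any $\tau>0$, some $n_*\le\tau/\alpha$ satisfies

$$\operatorname{tr}\big(G_{n_*}-T_{K_{n_*}}(G_{n_*})+\mathcal E_{n_*}^T\mathcal E_{n_*}\big)\le\operatorname{tr}G_0/\tau.$$

On the compact set (14), the left side vanishes only at $(K^*,P)$. Fix $\tau$ so large that this inequality forces $\max\{\|K_{n_*}-K^*\|,M\|G_{n_*}-P\|\}\le\delta/2$.

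Let $\xi=\|u-Kz\|_r$ and $\zeta=\|g-Gz\|_{\rho r}$. Initially both are $O(r)$. While $\xi,\zeta,r$ are below a fixed small number, we have $|F(z)|\le\theta|z|$ on $\mathbb B_r$ and $u'=K+O(\xi)$ on $\mathbb B_{\rho r}$. Subtracting the linear parts (6) from (5) and (4) then gives

$$\xi^+\le\xi+C\alpha(\xi+\zeta+r),\qquad\zeta^+\le\theta\zeta+C(\xi+r).$$

If $\bar\xi$ is the running maximum of $\xi$, the second inequality gives $\zeta\le C(\bar\xi+r)$. The first then gives $\bar\xi+r\le Cre^{C\alpha n}$.

For one sufficiently small $r$, these bounds therefore hold up to cycle $n_*$, and $E_r\le\delta$ there. Claim 3 and Cauchy's estimates give (23) for $j=0$.

*Step 2: the next layer.* Assume (23) for $j-1$, and put

$$Z=\{(x,u):x\in\Omega_j,\ Q^*(x,u)\le V_0(x)\}.$$

This set is compact. By (21) and (22), $f(Z)\subset\operatorname{int}\Omega_{j-1}$. So each derivative of $e(\cdot,\cdot\,;g)$ is bounded on a fixed neighborhood of $Z$, uniformly over the critics $g=\nabla V$ that occur. For small $\alpha$, an action step from a point of $Z$ therefore does not increase $Q_V$.

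Every $V$ satisfies $V\ge J^*$ on $\mathbb R^p$. Thus (19) on $\Omega_j$ implies $(x,u(x))\in Z$ for $x\in\Omega_j$, and in particular $F(\Omega_j)\subset\Omega_j$. Both steps then preserve (19) on $\Omega_j$. By induction, the iterates stay in $Z$.

Put $\Delta=Q^*(x,u)-J^*(x)$. By regularity and compactness, both $\Delta$ and $|\nabla_u\Delta|^2$ are comparable on $Z$ to $|u-u^*(x)|^2$. Also $e=\nabla_u\Delta+O(\beta)$, where $\beta=\|g-g^*\|_{0,\Omega_{j-1}}$. For small $\alpha$, Taylor's formula gives

$$\Delta^+\le(1-\nu\alpha)\Delta+C\alpha\beta^2.$$

Hence $\|u_n-u^*\|_{0,\Omega_j}\le Ce^{-\nu\alpha n}$. The two smallness conditions of Claim 2, with $D=\Omega_j$ and $D'=\Omega_{j-1}$, thus hold once $\alpha n$ exceeds a fixed $\tau'$.

Until then, in the notation of (10), the chain rule gives $s_k^+\le(1+C\alpha)s_k+C\alpha(1+S_{k-1})^k$. By induction on $k$, all derivatives of $u$ are uniformly bounded on $\Omega_j$ during this period, and by (4) so are those of $g$. After this period, (8) and (9) give (23) for $j$. The case $j=l$ is the theorem. ∎

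The final result needs no stabilizing control. Its warm-up follows value iteration from zero, as in [6]. Chen and Agazzi [13] use a related continuation, in the discount factor, for linear plants.

**Theorem 4:** Let $J^*$ and all $J_n$ be regular. Let $g_0=0$, let $u_0$ be any network, and let $X$ be compact. There are $n_0$ and $\alpha_0>0$, and for each $\alpha\le\alpha_0$ an integer $N$, with the following property. If all cycle lengths are finite and

$$a_n\ge N,\qquad c_n=1\qquad(n<n_0),$$

then the training converges on $X$. In particular, one may take $a_n=c_n=1$ for $n\ge n_0$.

**Proof:** Put $\bar g_n=\nabla J_n$ and $\bar u_0=u_0$, and let $\bar u_{n+1}(x)$ minimize $Q_{J_n}(x,\cdot)$. Then $\bar g_{n+1}=\mathcal C(\bar u_{n+1},\bar g_n)$.

*Step 1: the origin.* Let $c_n=1$, and allow $a_n=\infty$ for the moment. We show by induction that $\|u_n\|_{r_n}+\|g_n\|_{r_n}\le M_n$, where $r_n,M_n$ are independent of the $a_i$ and of sufficiently small $\alpha$.

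By (6), $G_n\succeq0$, so $H_n=I+B^TG_nB\succeq I$. For small complex $(z,u)$ we have $|e(z,u;g_n)-H_nu|\le C(|z|+|u|^2)$, with $C$ determined by $r_n$ and $M_n$. If $\alpha\|H_n\|\le1$, then

$$|u^+|\le(1-\alpha)|u|+C\alpha(|z|+|u|^2).$$

With $M'=\max\{M_n,2C\}$, the bound $|u|\le M'|z|$ is therefore preserved on a small ball on which $M'^2|z|\le1$. Cauchy's estimates bound the critic step on a smaller ball, which closes the induction.

The action steps of cycle $n$ multiply the distance from $K$ to the minimizing gain for $G_n$ by at most $e^{-\alpha a_n}$. So, over any fixed number of cycles, the Jacobians approach the Riccati recursion from zero as $\min_n\alpha a_n\to\infty$.

We can thus choose $n_1$, then $\alpha_1\le\bar\alpha$, then $\tau\ge1$, so that the Jacobian error at cycle $n_1$, weighted as in $E_r$, is at most $\delta/2$ whenever $\alpha\le\alpha_1$ and $\alpha a_n\ge\tau$. The uniform bounds give $E_r\le\delta/2+O(r)\le\delta$ at that cycle, for one fixed $r$. By Claim 3, as long as $\alpha a_n\ge\tau$,

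$$E_r(u_n,g_n)\le\delta\gamma^{\,n-n_1}\quad(n\ge n_1),\qquad\gamma=\max\{\theta,(1+e^{-\mu})/2\}. \tag{24}$$

*Step 2: convergence of $(\bar u_n,\bar g_n)$.* A complete action iteration ends at a stationary point, and that point is unique by regularity. For $a_n=\infty$, the iterates of Step 1 therefore agree with $(\bar u_n,\bar g_n)$ at real points. By (24), these pairs converge to $(u^*,g^*)$ near the origin, with all derivatives.

Suppose that this convergence holds near $f(x,u^*(x))$. For large $n$ and states near $x$, the implicit function theorem gives stationary points of $Q_{J_n}$ that converge to $u^*$ with all derivatives. By uniqueness they equal $\bar u_{n+1}$, and so $\bar g_{n+1}$ also converges near $x$. All optimal trajectories tend to zero. Hence the convergence holds on every compact set.

*Step 3: a capture region.* Form the layers with $\kappa=0$ and the radius $r$ of Step 1. Suppose that, at the start of some cycle,

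$$E_r\le\epsilon,\qquad\|u-u^*\|_{l,\Omega}+\|g-g^*\|_{l,\Omega}\le\epsilon. \tag{25}$$

We show, for small $\epsilon$, that the training converges on $\Omega_j$ and that all later critics satisfy $\|g-g^*\|_{l-j,\Omega_j}\le C\epsilon$.

For $j=0$ this follows from Claim 3. Given the statement for $j-1$, Claim 2 applies with $D=\Omega_j$ and $D'=\Omega_{j-1}$. Estimates (8) and (9) with $k=l-j+1$ give the bound, and the same estimates with arbitrary $k$ give convergence.

Thus one $\epsilon>0$, independent of $\alpha\le\bar\alpha$ and of the later cycle lengths, ensures convergence on $\Omega$. Choose $n_0\ge n_1$ so that $\delta\gamma^{n_0-n_1}\le\epsilon$ and

$$\|\bar u_{n_0}-u^*\|_{l,\Omega}+\|\bar g_{n_0}-g^*\|_{l,\Omega}\le\epsilon/2.$$

*Step 4: the warm-up.* Put $D_{n_0}=\Omega$. For $n=n_0-1,\dots,0$, define the compact set

$$Z_n=\{(x,u):x\in D_{n+1},\ Q_{J_n}(x,u)\le Q_{J_n}(x,\bar u_n(x))\},$$

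and let $D_n$ be a closed ball whose interior contains $D_{n+1}$ and $f(Z_n)$.

Choose $\alpha_0\le\alpha_1$ so that two things hold on each $Z_n$, for the critic $\bar g_n$ and all $\alpha\le\alpha_0$. First, $\alpha e_u\prec2I$. Second, an action step lowers $Q_{J_n}$ by at least $\alpha|e|^2/2$. Fix such an $\alpha$.

The action steps from $\bar u_n$ with critic $\bar g_n$ stay in $Z_n$ and converge pointwise to the unique stationary point. Their values decrease to $J_{n+1}$, uniformly on $D_{n+1}$ by Dini's theorem. After some number $t_n$ of steps, they are therefore within $\eta/2$ of $\bar u_{n+1}$ on $D_{n+1}$. Here $\eta$ is the constant of Claim 2 for $(\bar u_{n+1},\bar g_n)$, $D=D_{n+1}$ and $D'=D_n$.

We now show, for $n\le n_0$, that $(u_n,g_n)\to(\bar u_n,\bar g_n)$ in every norm $\|\cdot\|_{k,D_n}$ as $N\to\infty$, uniformly over the permitted cycle lengths. This is trivial for $n=0$. Assume it for some $n<n_0$.

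The first $t_n$ action steps depend continuously on $(u_n,g_n)$ in these norms, because $f(Z_n)\subset\operatorname{int}D_n$. So Claim 2 applies to the remaining steps when $N$ is large. By (8),

$$\|u_{n+1}-\bar u_{n+1}\|_{k,D_{n+1}}\le C(1-\mu\alpha/2)^{N-t_n}+C\|g_n-\bar g_n\|_{k,D_n}\longrightarrow0.$$

Estimate (9) gives the corresponding statement for $g_{n+1}$.

Take $N\ge\tau/\alpha$ large enough. The approximation just proved and (24) show that (25) holds at cycle $n_0$. Step 3 now gives convergence on $\Omega\supset X$. ∎

## 4 Conclusions

We have analyzed the co-state adaptive critic of [1] for nonlinear plants and finite inner iterations. For data that are analytic near the origin and $\alpha H\prec2I$, local convergence is decided by the linear quadratic iteration alone. For smooth data it is not. On regular problems, Theorems 2–4 extend the convergence to arbitrary compact sets, and the last of them does so without a stabilizing initial control.

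The existence of a local analytic optimal feedback in Claim 3(a) is classical; see [14] for continuous time and [15] for the discrete-time local theory. The monotonicity in (19) is the usual one for optimistic policy iteration [8]. What is added here is the control of derivatives that truncated gradient training requires. The constants $\alpha_0$, $n_0$ and $N$ are not explicit, and approximation errors and nonsmooth optimal costs are not covered.
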